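# Matching upper and lower bounds for outlier detection by penalized weighted least absolute deviation regression

Claude

*Autonomous unpublished manuscript*

Penalized weighted least absolute deviation (PWLAD) regression labels an observation as an outlier when its fitted weight is below one. The existing consistency theory takes a good initial estimator as given, relies on light tails, and has no converse. We study leave-one-out versions of PWLAD that need neither an initial estimator nor prior weights.

Suppose that $q$ of the $n$ errors are inflated by a factor $\tau$, that $m=n-q\ge n^a$, and that there are $p\le(1-\delta)m$ covariates from a class containing the Gaussian designs, where $a,\delta>0$ are fixed. For normal, Laplace and $t_\nu$ errors with $\nu>1$, we recover the outlier set with probability tending to one if $\tau/(qu_m)\to\infty$ and $\tau\ge C(n/m)^{(2m-p)/(2m-2p)}$. Here $u_m$ is the upper $1/m$ quantile of the absolute error. Apart from the value of $C$, both conditions are necessary for uniform recovery by any procedure. For Cauchy errors the second condition is matched within a factor of order $\log\log n$. We also give a finite-sample bound for fixed designs in which the normal observations are well spread and the outliers have arbitrary leverage. The estimators are global optimizers, and we do not give a polynomial-time algorithm when $p$ grows.

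AMS 2000 subject classifications: Primary 62F35, 62J05; secondary 62C20.

Keywords and phrases: Exact recovery, Heavy tails, Leverage points, Minimax lower bound, Outlier detection, Weighted least absolute deviation.

## 1. INTRODUCTION

Suppose that responses $y_i$ and predictors $\mathbf x_i\in\mathbb R^p$ follow the model

$$y_i=\mathbf x_i'\boldsymbol\beta^*+e_i,\qquad e_i=\varepsilon_i/w_i^{*2},\qquad 1\le i\le n. \tag{1}$$

The $\varepsilon_i$ are i.i.d. with distribution $F$, and the weights $0<w_i^*\le1$ are unknown. Let $\mathcal O=\{i:w_i^*<1\}$ be the set of outliers and $\mathcal I$ its complement, the set of normal observations. Write $q=|\mathcal O|$ and $m=|\mathcal I|$. We ask when $\mathcal O$ can be recovered without error. The outliers are allowed to form a majority.

Penalization is a common route to outlier detection. Mean-shift outliers are treated in [16, 20]. For variance-inflation outliers with normal errors, [14] proves consistency of a local minimizer when the realized outlying effects are large. Gao and Fang [11] penalized observation weights under squared loss, and Gao and Feng [12] introduced PWLAD, which uses absolute loss.

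Theorem 1 of [12] states that the PWLAD weights recover $\mathcal O$, given suitable prior weights and an accurate initial estimator. With equal prior weights it requires $q\sqrt{\log n}\,\max_{i\in\mathcal O}w_i^{*2}\to0$. Its proof, whose scaling we follow in (1), uses a sub-Gaussian maximal inequality. The method was extended to variable selection in [15]. A Huber-loss version is analyzed in [17], again with sub-Gaussian errors and a given initial estimator.

A related literature estimates $\boldsymbol\beta^*$ when most responses are noisy; see [10]. Recently, Compton and Schramm [6] obtained nearly optimal estimation rates in polynomial time when $m\gg p^{3/4}n^{1/4}$, up to logarithmic factors. They also noted that $m\ge p+1$ suffices for identification if the normal observations are noiseless. Sharp results on support recovery are available in sequence models [3, 13], where there is no regression coefficient to estimate. These results do not determine how large the outliers in (1) must be when the normal observations are noisy and $m$ is comparable to $p$.

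In this paper we answer that question for a class of random designs, with $m\ge n^a$ and $p\le(1-\delta)m$. Let the outliers have common scale $\tau=1/w_i^{*2}$, and define $u_m$ by $P(|\varepsilon_1|>u_m)=1/m$. For regular error laws with a finite mean and tails no lighter than normal, the boundary for exact recovery is

$$\tau\gg q\,u_m\qquad\text{and}\qquad \tau\gtrsim T_n:=\Big(\frac nm\Big)^{\frac{2m-p}{2(m-p)}}. \tag{2}$$

The first condition is needed even when $\boldsymbol\beta^*$ is known. The second is the cost of not knowing it, and appears to be new. Both are attained by PWLAD with two modifications: the fit is restricted by a sign condition, and the final weights use deleted residuals. For Laplace and $t$ errors, if $q$ is known and the first condition is the binding one, the procedure also attains the best limiting probability of recovery at $\tau\asymp qu_m$.

For fixed designs, the setting of [12], we prove a bound under a spread condition on the normal observations and a restriction on $p$. It needs no tail condition, no initial estimator and no assumption on the covariates of the outliers.

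Section 2 defines the procedures, and Section 3 states the results. Section 4 gives examples and Section 5 discusses limitations. The proofs are in Section 6.

## 2. METHOD AND IMPLEMENTATION

Write $r_i(\boldsymbol\beta)=y_i-\mathbf x_i'\boldsymbol\beta$. With equal prior weights and penalty level $\mu$, the PWLAD criterion of [12] is

$$\frac12\sum_{i=1}^nw_i^2|r_i(\boldsymbol\beta)|+\mu\sum_{i=1}^n|1-w_i|,\qquad 0<w_i\le1. \tag{3}$$

For fixed $\boldsymbol\beta$ it is minimized by $w_i=\min\{1,\mu/|r_i(\boldsymbol\beta)|\}$. The minimum is $\mu\sum_i\rho(r_i(\boldsymbol\beta)/\mu)$, where $\rho=1-g$ and

$$g(t)=1-|t|/2\quad(|t|\le1),\qquad g(t)=1/(2|t|)\quad(|t|>1).$$

Minimizing (3) is therefore equivalent to maximizing

$$G(\boldsymbol\beta)=\sum_{i=1}^ng\big(r_i(\boldsymbol\beta)/\mu\big).$$

The *unrestricted fit* maximizes $G$ over $\mathbb R^p$.

For $\mathbf s\in\{-1,1\}^n$, define the cell $\mathcal K_{\mathbf s}=\{\boldsymbol\beta:s_ir_i(\boldsymbol\beta)\ge0\text{ for all }i\}$. Let $\mathbf H$ be the hat matrix of the design matrix $\mathbf X$. The *restricted fit* maximizes $G$ over

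$$\mathcal C=\bigcup\{\mathcal K_{\mathbf s}:\ \mathbf s'\mathbf H\mathbf s\le2p+8\log n\}.$$

For either fit $\widetilde{\boldsymbol\beta}$, let $\widetilde{\boldsymbol\beta}_{(i)}$ be the same fit, with the same $\mu$, computed without observation $i$. The final weights come from the PWLAD weight update at a second level $\lambda$:

$$\widehat r_i=y_i-\mathbf x_i'\widetilde{\boldsymbol\beta}_{(i)},\qquad \widehat w_i=\min\{1,\lambda/|\widehat r_i|\},\qquad \widehat{\mathcal O}(\lambda)=\{i:\widehat w_i<1\}.$$

We write $\widehat{\mathcal O}_q$ for the indices of the $q$ largest $|\widehat r_i|$.

*Remark 1*: Deleted residuals are a classical diagnostic [7]. The set $\mathcal C$ is a sign-based confidence region of the kind studied in [5, 8]. It contains every LAD estimator, so it is nonempty. Indeed, round the LAD subgradient, which is orthogonal to the columns of $\mathbf X$, to independent signs with the same means. Then $E\,\mathbf s'\mathbf H\mathbf s\le p$.

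### 2.1 Computation

For a set $B$ of $p$ indices with $\mathbf X_B$ nonsingular, call $\boldsymbol\beta_B=\mathbf X_B^{-1}\mathbf y_B$ an *elemental fit*. By Lemma 1 below, both maxima are attained at elemental fits. We always choose such a maximizer, breaking ties by a fixed ordering of the sets $B$. For fixed $p$, enumeration takes polynomial time under the conditions of Section 3.

### 2.2 Choice of tuning parameters

For the unrestricted fit, a large constant $\mu$ suffices. For the restricted fit we take

$$\mu=\kappa\log n,\qquad\text{where }\kappa=\kappa_n\ge1\text{ and }E\min\{|\varepsilon_1|/\kappa,\ \log n\}\le K \tag{4}$$

for a constant $K$. Thus $\mu=\log n$ is allowed whenever $E|\varepsilon_1|<\infty$.

The level $\lambda$ can be chosen from the data. Given a slowly diverging sequence $A_n$, let

$$\widehat\lambda=\min\big\{\lambda\ge A_n\kappa\sqrt{\log n}:\ \widehat{\mathcal O}(\lambda)=\widehat{\mathcal O}(A_n\lambda)\big\}. \tag{5}$$

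## 3. OUTLIER DETECTION CONSISTENCY

Let $\bar F(t)=P(|\varepsilon_1|>t)$, and put

$$W=\sum_{i\in\mathcal O}w_i^{*2},\qquad M=\max_{i\in\mathcal I}|\varepsilon_i|,\qquad \Gamma=\Big(\frac nm\Big)^{\frac p{2(m-p)}},$$

so that $T_n=\Gamma n/m$. The probability that the true errors in (1) separate the two groups is

$$\Pi_n=P\Big(\min_{i\in\mathcal O}|e_i|>M\Big)=E\prod_{i\in\mathcal O}\bar F(w_i^{*2}M).$$

The law $F$ and the constants in the conditions below are fixed. All other quantities may vary with $n$. Norms of vectors are Euclidean.

### 3.1 Fixed designs with leverage points

(B1) The design is deterministic and the $e_i$ are independent. For $i\in\mathcal I$, $e_i=\varepsilon_i$ has law $F$. For $i\in\mathcal O$, $e_i$ has a density bounded by $Lw_i^{*2}$.

(B2) There are constants $0<\eta<\gamma\le1$ such that, for every unit vector $\mathbf v$, at least $\gamma m$ indices $i\in\mathcal I$ satisfy $|\mathbf x_i'\mathbf v|\ge1$. Moreover $m\ge(\log n)^3$ and $p\log n\le(\gamma-\eta)m\log m$.

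Condition (B1) holds in (1) if $F$ has a density bounded by $L$. It also allows arbitrary deterministic shifts of the outlying responses. The level $1$ in (B2) only fixes the scale of the covariates. Let $b_n=\max_{i\in\mathcal I}\|\mathbf x_i\|$.

**Theorem 1.** *Assume (B1) and (B2). Use the unrestricted fit, with $E\rho(\varepsilon_1/\mu)\le\eta/16$ and $\mu W\le1$. Then for $n\ge n_0(L,\eta)$ and every $\lambda>0$,*

$$P\{\widehat{\mathcal O}(\lambda)\ne\mathcal O\}\le2L\lambda W+P(M>\lambda-b_n\mu/\eta)+2e^{-\eta m/48}.$$

*In particular, if $W(M+b_n)\to0$ in probability, then $P\{\widehat{\mathcal O}(\lambda)=\mathcal O\}\to1$ for a constant $\mu$ and a suitable sequence $\lambda$.*

*Remark 2*: The dependence on $M$ cannot be replaced by $\sqrt{\log n}$. Take Cauchy errors, one outlier with $w_i^{*2}=1/n$, unit prior weights, $\lambda=\log n$, and $\boldsymbol\beta^*$ itself as the initial estimator. The rate conditions of Theorem 1 in [12] hold, but the weight update flags of order $n/\log n$ normal observations. That theorem therefore needs the tail bound used in its proof.

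### 3.2 Random designs

(A1) $F$ has median zero and a density $f$ that is continuous and positive at $0$, with $(1+|t|)f(t)\le L$.

(A2) The $\mathbf x_i$ are i.i.d. and independent of the errors. For some $K\ge1$, every unit vector $\mathbf v$ and every interval $J\subset[-1/K,1/K]$,

$$E\exp\{(\mathbf x_1'\mathbf v/K)^2\}\le2,\qquad E\big[(1+\|\mathbf x_1\|/\sqrt p)\,I\{\mathbf x_1'\mathbf v\in J\}\big]\le K|J|.$$

(A3) $m\ge n^a$ and $1\le p\le(1-\delta)m$ for constants $a,\delta\in(0,1)$.

Condition (A1) involves no moments. The residuals are unchanged by a nonsingular linear transformation of the covariates, so (A2) need only hold after such a transformation. It covers nondegenerate Gaussian designs, with or without an intercept (Example 1).

**Theorem 2.** *Assume model (1) and (A1)–(A3), and use the restricted fit with (4). There are constants $c_0,C>0$, depending only on $F,K,a,\delta$, with the following property. If $n$ is large and*

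$$\kappa W\le\min\{1,\ c_0m/\Gamma\}, \tag{6}$$

*then, with $\zeta=C\kappa\sqrt{\log n}$,*

$$P\Big(\max_i|\widehat r_i-e_i|>\zeta\Big)\le C/n. \tag{7}$$

*Consequently, for every $\lambda>0$,*

$$P\{\widehat{\mathcal O}(\lambda)\ne\mathcal O\}\le2L(\lambda+\zeta)W+P(M>\lambda-\zeta)+C/n, \tag{8}$$

$$P(\widehat{\mathcal O}_q=\mathcal O)\ge\Pi_n-4L\zeta W-C/n. \tag{9}$$

### 3.3 Necessary conditions

The converse uses more regularity of the error law.

(A4) $f$ is positive, even, and nonincreasing on $[0,\infty)$. For each $\sigma>1$, $f(\sigma t)/f(t)$ is nonincreasing in $t\ge0$. With $\ell_b(t)=\log\{f(t)/f(t+b)\}$, we have $E\ell_b(\varepsilon_1)^2\le K(b^2+b^4)$ for all $b\in\mathbb R$.

**Theorem 3.** *Assume model (1), (A1) and (A4).*

*(i) Take any design independent of the errors, and assign a given list of weights to the observations by an independent uniform permutation. Every procedure recovers $\mathcal O$ with probability at most $\Pi_n$, even if it knows $\boldsymbol\beta^*$, $F$ and the list. Moreover, $\Pi_n\to1$ if and only if $WM\to0$ in probability.*

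*(ii) Assume also (A2) and (A3), and let $w_i^{*2}=1/\tau$ on $\mathcal O$. There is a constant $c>0$ such that, if $1<\tau\le cT_n$, then*

$$\sup_{\widehat{\mathcal O}}\ \inf_{\boldsymbol\beta^*,\,|\mathcal O|=q}P(\widehat{\mathcal O}=\mathcal O)\to0.$$

*The supremum is over all procedures, including those that know $F$, $q$ and $\tau$.*

Part (i) adapts a known likelihood ratio argument [3, 13] to unequal scales. Part (ii) and Theorem 2 together give the second condition in (2).

**Corollary 1.** *Assume model (1) and (A1)–(A4), with $q\ge1$ and $w_i^{*2}=1/\tau$ on $\mathcal O$. Use the restricted fit with (4), and suppose that $\kappa\sqrt{\log n}=O(u_m)$.*

*(i) If $\tau/(qu_m)\to\infty$ and $\tau\ge\kappa T_n/c_0$, then $P\{\widehat{\mathcal O}(\lambda)=\mathcal O\}\to1$ for $\lambda=\sqrt{u_m\tau/q}$, uniformly in $\boldsymbol\beta^*$ and $\mathcal O$.*

*(ii) If any procedure has this uniform property, then $\tau/(qu_m)\to\infty$ and $\tau>cT_n$ for all large $n$.*

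*(iii) If $\kappa\sqrt{\log n}=o(u_m)$, $qu_m/\tau=O(1)$ and $\tau\ge\kappa T_n/c_0$, then $P(\widehat{\mathcal O}_q=\mathcal O)\ge\Pi_n-o(1)$. This is optimal by Theorem 3(i).*

Choosing $\lambda$ from the data costs only an arbitrarily slowly diverging factor in the first condition.

**Corollary 2.** *Assume the conditions of Theorem 2, including (6), and assume (A4). If $A_n\to\infty$ and $A_n^2W(u_m+\kappa\sqrt{\log n})\to0$, then the rule (5) satisfies $P\{\widehat{\mathcal O}(\widehat\lambda)=\mathcal O\}\to1$.*

## 4. EXAMPLES

**Example 1.** *[Gaussian designs]* Let $\mathbf x_1$ be standard normal, possibly with its first coordinate replaced by $1$. For a unit vector $\mathbf v$, we have $\mathbf x_1'\mathbf v=v_0+sZ$, where $Z\sim N(0,1)$, $s\ge0$ and $v_0^2+s^2=1$. The first part of (A2) follows.

If $s=0$, there is no mass on $[-1/2,1/2]$. Otherwise $E(\|\mathbf x_1\|\mid Z)\le\sqrt p+|Z|$. The weighted density in (A2) at $t$ is then at most $s^{-1}(2+|z|)\phi(z)$, where $z=(t-v_0)/s$ and $\phi$ is the normal density. For $|t|\le1/2$, either $s\ge1/2$ or $s^{-1}\le3|z|$. So this density is bounded, and (A2) holds.

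**Example 2.** *[Error laws]* The normal, Laplace and $t_\nu$ laws satisfy (A1) and (A4). For the last part of (A4), note that $\ell_b(t)=bt+b^2/2$ in the standard normal case and that $\log f$ is Lipschitz in the others.

| Error law | Order of $u_m$ | Admissible $\kappa$ |
|---|---|---|
| Normal | $\sqrt{\log m}$ | $1$ |
| Laplace | $\log m$ | $1$ |
| $t_\nu$, $\nu>1$ | $m^{1/\nu}$ | $1$ |
| Cauchy | $m$ | $\log\log n$ |
| $t_\nu$, $\nu<1$ | $m^{1/\nu}$ | $(\log n)^{1/\nu-1}$ |

Parts (i) and (ii) of Corollary 1 apply to every row, and part (iii) applies to all but the first.

For $t_\nu$ errors, $(M/u_m)^{-\nu}$ converges in law to a standard exponential variable. Hence, if $q\to\infty$ and $qu_m/\tau\to\omega\in(0,\infty)$,

$$\Pi_n\to\int_0^\infty\exp\{-s-2f(0)\,\omega s^{-1/\nu}\}\,ds.$$

**Example 3.** *[Phase transition]* If $m/n$ is bounded away from zero, then $T_n$ is bounded and only the first condition in (2) matters. Now let $m\sim n^\alpha$ with $0<\alpha<1$, let $p/m\to\varrho<1$, and let $\tau=n^z$. For $t_\nu$ errors with any $\nu>0$, recovery is possible for $z>z^*$ and impossible for $z<z^*$, where

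$$z^*=\max\Big\{1+\frac\alpha\nu,\ \frac{(1-\alpha)(2-\varrho)}{2(1-\varrho)}\Big\}.$$

Normal errors correspond to $\nu=\infty$. In that case the unknown coefficients raise the exponent exactly when $\varrho>2\alpha/(1+\alpha)$.

## 5. DISCUSSION

Exact outlier detection faces two obstacles. An outlier may have a small error by chance, and a group of outliers may lie near a false hyperplane. Under the conditions of Corollary 1, the two parts of (2) measure these obstacles, and there is no third.

Several questions remain. We have not determined the constant multiplying $T_n$, and a factor $\kappa$ separates our bounds when the mean is infinite. The case $p/m\to1$ is not covered. Our guarantees concern global optimizers, so they do not apply to an arbitrary limit of the alternating algorithm in [12]. The statistical query bound in [6] suggests that efficient algorithms may not exist when $m\ll p^{3/4}n^{1/4}$.

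## 6. PROOFS

The letters $c,C$ denote positive constants that depend only on $F$ and the constants in the conditions. They may change from line to line, and $n$ is taken large. For a sum $Z$ of independent $[0,1]$-valued variables we use the Chernoff bounds

$$P(Z\ge2k)\le e^{-k/3}\quad(k\ge EZ),\qquad P(Z\le EZ/2)\le e^{-EZ/8}.$$

The function $\rho$ is even, and it is increasing and concave on $[0,\infty)$ with $\rho(0)=0$. Hence it is subadditive. Also $\rho(t)\le\min(|t|,1)$ and $g(t)\le1/(2|t|)$.

**Lemma 1.** *If $\mathbf X$ has rank $p$, then the maximum of $G$ over any nonempty cell is attained at an elemental fit.*

*Proof.* A cell is a polyhedron containing no line, and $G$ is bounded and convex on it. Such a function attains its supremum at a vertex [19, Section 32]. Every vertex is an elemental fit. □

**Lemma 2.** *Suppose that $P(|R|\le t)\le bt$ for all $t>0$. If $n$ exceeds an absolute constant and $\theta\ge3\log\log n$, then*

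$$Ee^{\theta g(R)}\le1+1/n+3be^\theta/\theta.$$

*Proof.* The function $h(t)=e^{\theta g(t)}-1$ is positive and decreasing on $[0,\infty)$. Integrating over its level sets gives $Eh(|R|)\le b\int_0^Th+h(T)$ for every $T>0$.

We have $\int_0^1h\le2e^\theta/\theta$. For $t\ge1$, convexity of the exponential gives $h(t)\le e^{\theta/2}/t$. Taking $T=ne^{\theta/2}$ yields

$$Eh(|R|)\le2be^\theta/\theta+be^{\theta/2}(\log n+\theta/2)+1/n.$$

Since $\log n\le e^{\theta/3}$ and $\theta$ is large, the middle term is at most $be^\theta/\theta$. □

*Proof of Theorem 1.* We first bound the contribution of the outliers to $G$, uniformly in $\boldsymbol\beta$. The idea of bounding the probability of chance fits to random outliers appears in [21].

Let $G_{\mathcal O}$ be the part of $G$ indexed by $\mathcal O$, and let $k\le p$ be the rank of $\mathbf X_{\mathcal O}$. Apply Lemma 1 in the row space of $\mathbf X_{\mathcal O}$. It shows that $G_{\mathcal O}$ is maximized by interpolating $k$ outliers with independent rows. If $k=0$, then $G_{\mathcal O}$ is constant in $\boldsymbol\beta$ and we use the empty set. The number of such sets is at most $(en/p)^p\le e^m(n/m)^p$.

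Condition on the responses in one such set. The other outlying residuals are independent. After division by $\mu$, they satisfy Lemma 2 with $b=2L\mu w_i^{*2}$. With $\theta=\log m$, the expectation of $e^{\theta G_{\mathcal O}}$ at this fit is at most $m^p\exp(1+6Lm/\log m)$. Markov's inequality, a union bound and (B2) give

$$P\Big\{\sup_{\boldsymbol\beta}G_{\mathcal O}>(\gamma-7\eta/8)m\Big\}\le\exp\Big(m+1+\frac{6Lm}{\log m}-\frac\eta8m\log m\Big)\le e^{-m}.$$

Also, $Z=\sum_{i\in\mathcal I}\rho(\varepsilon_i/\mu)$ exceeds $\eta m/8$ with probability at most $e^{-\eta m/48}$. Work outside these two events.

Fix $j$ and put $r=\|\widetilde{\boldsymbol\beta}_{(j)}-\boldsymbol\beta^*\|$. Since $0\le g\le1$, optimality gives $G(\widetilde{\boldsymbol\beta}_{(j)})\ge m-Z-1$. Subadditivity of $\rho$ and (B2) give

$$G(\widetilde{\boldsymbol\beta}_{(j)})\le m-\gamma m\,\rho(r/\mu)+Z+(\gamma-7\eta/8)m.$$

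For $m\ge8/\eta$ it follows that $\gamma\rho(r/\mu)\le\gamma-\eta/2$. Thus $g(r/\mu)\ge\eta/2$, and $r\le\mu/\eta$. Hence $|\widehat r_j|\le M+b_n\mu/\eta$ for all $j\in\mathcal I$.

For $j\in\mathcal O$, the error $e_j$ is independent of $\widetilde{\boldsymbol\beta}_{(j)}$. So, unconditionally and whatever $\mathbf x_j$ is, $P(|\widehat r_j|\le\lambda)\le2L\lambda w_j^{*2}$. Summing proves the bound.

For the last assertion, take $\mu$ to be a large constant and let $\lambda W\to0$ sufficiently slowly. If $W=0$, take $\lambda$ sufficiently large. □

The next three lemmas assume (1) and (A1)–(A3). Let $f_i$ be the density of $e_i$, and define

$$d_i(r)=\min(w_i^{*2},1/r),\qquad D(r)=r\sum_{i=1}^nd_i(r),\qquad \boldsymbol\Delta_B=\boldsymbol\beta_B-\boldsymbol\beta^*.$$

Each $d_i$ is nonincreasing and $D$ is nondecreasing. By (A2), any $p$ rows of $\mathbf X$ are almost surely linearly independent.

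**Lemma 3.** *If $\|\boldsymbol\Delta\|\ge r>0$ and $t>0$, then*

$$E\{\|\mathbf x_i\|f_i(\mathbf x_i'\boldsymbol\Delta)\}\le C\sqrt p\,d_i(r),\qquad P(|e_i-\mathbf x_i'\boldsymbol\Delta|\le t)\le Ct\,d_i(r).$$

*Proof.* We may assume that $\boldsymbol\Delta=r\mathbf v$ with $\|\mathbf v\|=1$. Conditions (A1) and (A2) give $f_i(s)\le L\min(w_i^{*2},1/|s|)$ and $E\|\mathbf x_i\|\le K\sqrt p$. This proves both bounds with $w_i^{*2}$ in place of $d_i(r)$.

To obtain them with $1/r$, split according to whether $|\mathbf x_i'\mathbf v|\le1/K$. In the expectation, this event contributes at most $K\sqrt p\int f_i(rs)\,ds=K\sqrt p/r$. Its complement contributes at most $K^2L\sqrt p/r$.

The probability bound is trivial if $t>r/(2K)$. Otherwise the event contributes at most $2Kt/r$, by conditioning on $e_i$. Its complement contributes at most $4KLt/r$, by conditioning on $\mathbf x_i$. □

**Lemma 4.** *There is a constant $K_1$ such that the following holds with probability at least $1-n^{-2}-2e^{-m}$. The vector $\boldsymbol\beta^*$ lies in $\mathcal C$, and every elemental fit $\boldsymbol\beta_B\in\mathcal C$ satisfies $D(\|\boldsymbol\Delta_B\|)\le K_1\sqrt{nm}$.*

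*Proof.* The signs $s_i^*=\operatorname{sign}(e_i)$ are independent, uniform, and independent of $\mathbf X$. For an independent standard normal vector $\mathbf z$,

$$Ee^{\|\mathbf H\mathbf s^*\|^2/4}=Ee^{\mathbf z'\mathbf H\mathbf s^*/\sqrt2}\le Ee^{\|\mathbf H\mathbf z\|^2/4}=2^{p/2}.$$

So $\|\mathbf H\mathbf s^*\|^2\le2p+8\log n$ except with probability $n^{-2}$, and then $\boldsymbol\beta^*\in\mathcal C$.

For a unit vector $\mathbf v$, (A2) gives $P(\|\mathbf X\mathbf v\|^2>4K^2n)\le2^ne^{-4n}$. A $1/2$-net of size $5^p$ shows that the operator norm of $\mathbf X$ is at most $4K\sqrt n$, except with probability $e^{-n}$. Let $\mathcal E$ be the event that both bounds hold.

For a set $B$, put $r=\|\boldsymbol\Delta_B\|$. Let $N_B$ count the $i\notin B$ such that $|\mathbf x_i'\boldsymbol\Delta_B|\ge r/(4K)$ and $e_i$ lies strictly between $0$ and $\mathbf x_i'\boldsymbol\Delta_B$.

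Suppose that $\boldsymbol\beta_B\in\mathcal K_{\mathbf s}$ with $\|\mathbf H\mathbf s\|^2\le2p+8\log n$. Every term $(s_i^*-s_i)\mathbf x_i'\boldsymbol\Delta_B$ is nonnegative, and each counted term is at least $r/(2K)$. On $\mathcal E$, therefore,

$$\frac{rN_B}{2K}\le(\mathbf s^*-\mathbf s)'\mathbf X\boldsymbol\Delta_B\le\big(\|\mathbf H\mathbf s^*\|+\|\mathbf H\mathbf s\|\big)\,4K\sqrt n\,r.$$

Thus $N_B\le C_1\sqrt{nm}$ for a constant $C_1$.

Now condition only on the observations in $B$. Then $N_B$ is a sum of independent indicators. By (A2), $|\mathbf x_i'\boldsymbol\Delta_B|\ge r/(4K)$ has probability at least $1/2$. By (A1), both $F(t)-1/2$ and $1/2-F(-t)$ are at least $c\min(t,1)$ for $t>0$. The conditional mean of $N_B$ is therefore at least $c\{D(r)-p\}$.

Choose $K_1$ so large that this mean exceeds $\max(2C_1,24)\sqrt{nm}$ whenever $D(r)>K_1\sqrt{nm}$. Then

$$P\big\{D(\|\boldsymbol\Delta_B\|)>K_1\sqrt{nm},\ N_B\le C_1\sqrt{nm}\big\}\le e^{-3\sqrt{nm}}.$$

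There are at most $(en/p)^p\le e^{2\sqrt{np}}$ sets $B$, so the union has probability at most $e^{-m}$. □

The next lemma is the main step. It counts elemental fits through their density, in the manner of the Kac–Rice formula [2].

**Lemma 5.** *Assume (4). There are constants $c_1,z_0>0$ such that, if $\kappa W\le\min(2,c_1m/\Gamma)$, the restricted fit satisfies*

$$P\big(\|\widetilde{\boldsymbol\beta}-\boldsymbol\beta^*\|\ge z_0\kappa\big)\le2n^{-2}.$$

*Proof.* Put $\epsilon=2K/\log n$. By (4), $E\rho(\varepsilon_1/\mu)\le\epsilon/2$. Hence $G(\boldsymbol\beta^*)\ge(1-\epsilon)m$, except with probability $e^{-\epsilon m/6}$. Define

$$\pi(r)=P\big\{\text{some }B\text{ has }r\le\|\boldsymbol\Delta_B\|<2r\text{ and }G(\boldsymbol\beta_B)\ge(1-\epsilon)m\big\}.$$

By Lemmas 1 and 4, it suffices to show that $\sum\pi(r)=o(n^{-2})$. The sum is over those $r=2^jz_0\kappa$, $j\ge0$, with $D(r)\le K_1\sqrt{nm}$.

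*Step 1: one shell.* Since $\boldsymbol\Delta_B=\mathbf X_B^{-1}\mathbf e_B$, its density at $\boldsymbol\Delta$ is

$$E\Big\{|\det\mathbf X_B|\prod_{i\in B}f_i(\mathbf x_i'\boldsymbol\Delta)\Big\}.$$

By Hadamard's inequality and Lemma 3, this is at most $\prod_{i\in B}C\sqrt p\,d_i(r)$ when $\|\boldsymbol\Delta\|\ge r$.

Let $\theta\ge a\log n$, so that $\mu/\theta\le\kappa/a$. Put $\psi_i=C\kappa e^\theta d_i(r)$ with $C$ large enough. Given $\boldsymbol\Delta_B=\boldsymbol\Delta$ in the shell, the residuals outside $B$ are independent. By Lemmas 2 and 3, each contributes a factor at most $(1+1/n)(1+\psi_i)$ to the conditional expectation of $e^{\theta G(\boldsymbol\beta_B)}$. Each index in $B$ contributes $e^\theta$.

The shell has volume at most $(Cr/\sqrt p)^p$. Writing $z=r/\kappa$, we obtain

$$E\sum_Be^{\theta G(\boldsymbol\beta_B)}I\{r\le\|\boldsymbol\Delta_B\|<2r\}\le e\,(Cz)^p\sum_B\prod_{i\in B}\psi_i\prod_{i\notin B}(1+\psi_i).$$

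The last sum is at most $\prod_i(1+2\psi_i)$. Markov's inequality gives

$$\pi(r)\le C^mz^pe^{-\theta(1-\epsilon)m}\prod_{i=1}^n\{1+C\kappa e^\theta d_i(r)\}. \tag{10}$$

*Step 2: near and intermediate shells.* Let $c_1\in(0,1)$ be chosen below; the constants $C$ will not depend on it. Put

$$S=\sqrt{n/m},\qquad e^{\theta_0}=\max(m,\Gamma/c_1).$$

For large $n$ we have $a\log n\le\theta_0\le\delta^{-1}\log n$, so $\theta_0\epsilon\le2K/\delta$. The assumption on $W$ gives $\kappa We^{\theta_0}\le2m$. Since $S^p=\Gamma^{m-p}$,

$$S^pe^{-\theta_0(m-p)}\le c_1^{m-p}\le c_1^{\delta m}. \tag{11}$$

Use (10) with $\theta=\theta_0$. The product over $\mathcal O$ is at most $\exp(C\kappa e^{\theta_0}W)\le C^m$. Each factor from $\mathcal I$ is at most $1+Ce^{\theta_0}/z$. Thus $\pi(r)\le C^mz^p\max(e^{-\theta_0},1/z)^m$. With (11), this gives

$$\pi(r)\le\begin{cases}(Cz^{-\delta})^m,&1\le z\le e^{\theta_0},\\[2pt] (Cc_1^\delta)^m,&e^{\theta_0}<z\le Se^{\theta_0}.\end{cases} \tag{12}$$

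*Step 3: distant shells.* If $z>Se^{\theta_0}$, choose $e^\theta=z/S$. The bound on $D(r)$, which comes from the sign restriction, gives

$$\kappa e^\theta\sum_id_i(r)=D(r)/S\le K_1m.$$

So the whole product in (10) is at most $C^m$. Since $m-p-\epsilon m\ge1$, (11) yields

$$\pi(r)\le C^mS^pe^{-\theta(m-p-\epsilon m)}\le(Cc_1^\delta)^me^{-(\theta-\theta_0)}=(Cc_1^\delta)^m\,\frac{Se^{\theta_0}}z. \tag{13}$$

Choose $c_1$ and $z_0\ge1$ so that $Cc_1^\delta\le e^{-1}$ and $Cz_0^{-\delta}\le e^{-1}$ in (12) and (13). There are $O(\log n)$ shells in (12), and the bounds in (13) form a geometric series. Hence $\sum\pi(r)=O(e^{-m}\log n)=o(n^{-2})$. □

*Proof of Theorem 2.* Consider a sample with one observation deleted, and mark its quantities by a prime. It satisfies (A3) with $a/2$ and $\delta/2$. It satisfies (4) with $\kappa'=\mu/\log(n-1)\in[\kappa,2\kappa]$. Moreover $W'\le W$, $m'\ge m/2$, and

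$$\log\Gamma'\le\log\Gamma+O(m^{-1}\log n),$$

so that $\Gamma'\le2\Gamma$. Let $c_1,z_0$ be the constants of Lemma 5 for $a/2$ and $\delta/2$, and put $c_0=c_1/8$. Under (6), the lemma applies to every deleted sample. It gives

$$P\big(\|\widetilde{\boldsymbol\beta}_{(i)}-\boldsymbol\beta^*\|\ge2z_0\kappa\big)\le2(n-1)^{-2}.$$

Now $e_i-\widehat r_i=\mathbf x_i'(\widetilde{\boldsymbol\beta}_{(i)}-\boldsymbol\beta^*)$, and $\mathbf x_i$ is independent of $\widetilde{\boldsymbol\beta}_{(i)}$. By (A2),

$$P\big(|\widehat r_i-e_i|>2z_0K\kappa\sqrt{2\log n}\big)\le2(n-1)^{-2}+2n^{-2}.$$

A union bound proves (7).

Suppose that $\max_i|\widehat r_i-e_i|\le\zeta$. Then $\widehat{\mathcal O}(\lambda)=\mathcal O$ whenever $M\le\lambda-\zeta$ and $\min_{\mathcal O}|e_i|>\lambda+\zeta$. The density of $|e_i|$ is at most $2Lw_i^{*2}$, so (8) follows.

Similarly, $\widehat{\mathcal O}_q=\mathcal O$ whenever $\min_{\mathcal O}|e_i|>M+2\zeta$. Conditioning on $M$ shows that $P(M<\min_{\mathcal O}|e_i|\le M+2\zeta)\le4L\zeta W$. This proves (9). □

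*Proof of Theorem 3.* (i) When $\boldsymbol\beta^*$ is known, the $e_i$ are observed. Let $v_1,\dots,v_q<1$ be the squared outlier weights. The posterior probability that $\mathcal O$ equals a given $q$-set $U$ is proportional to

$$\sum_\sigma\prod_{i\in U}\frac{v_{\sigma(i)}f(v_{\sigma(i)}e_i)}{f(e_i)},$$

where $\sigma$ ranges over bijections from $U$ to $\{1,\dots,q\}$. By (A4), each factor is nondecreasing in $|e_i|$. Selecting the $q$ largest $|e_i|$ is therefore a Bayes rule, and its success probability is $\Pi_n$.

By (A1), $1-2Lt\le\bar F(t)\le e^{-c\min(t,1)}$. Hence

$$E(1-2LWM)_+\le\Pi_n\le Ee^{-c\min(WM,1)},$$

which proves the equivalence.

(ii) We use a change of measure of the type familiar from channel coding converses [18]. Under $P$, let $\mathcal O$ be uniform among the $q$-sets. Independently, let $\boldsymbol\beta^*$ be uniform on the centered ball of radius $R=\tau\sqrt{m/n}$, and generate the data from (1). It suffices to show that $P(\widehat{\mathcal O}=\mathcal O)\to0$ uniformly over procedures.

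Under $Q$, keep the law of $(\mathcal O,\boldsymbol\beta^*,\mathbf X)$, but draw the $y_i$ independently of it and of each other, with density $\tau^{-1}f(\cdot/\tau)$.

*Step 1: the likelihood ratio.* Put $\xi_i=\mathbf x_i'\boldsymbol\beta^*/\tau$. Under $P$,

$$\log\frac{dP}{dQ}=m\log\tau+\sum_{i\in\mathcal O}\ell_{\xi_i}(\varepsilon_i)+\sum_{i\in\mathcal I}\log\frac{f(\varepsilon_i)}{f(\varepsilon_i/\tau+\xi_i)}.$$

Condition on $(\mathcal O,\boldsymbol\beta^*)$. The summands are independent, and (A2) gives $E(\xi_i^2+\xi_i^4)\le Cm/n$.

For fixed $b$, write $\ell_b=\ell_b(\varepsilon_1)$. Then $Ee^{-\ell_b}=1$ and $E\ell_b^2e^{-\ell_b}=E\ell_{-b}^2$. The inequality $t+e^{-t}-1\le t^2(1+e^{-t})/2$ therefore gives $E\ell_b\le K(b^2+b^4)$. So each summand over $\mathcal O$ has mean and second moment at most $Cm/n$.

Since $f$ is even and unimodal and $\tau>1$, we have $f(\varepsilon_i/\tau+\xi_i)\ge f(|\varepsilon_i|+|\xi_i|)$. Each summand over $\mathcal I$ is thus at most $|\ell_{\xi_i}(\varepsilon_i)|+|\ell_{-\xi_i}(\varepsilon_i)|$, which has bounded second moment. Chebyshev's inequality now gives

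$$P\{dP/dQ>(C\tau)^m\}=O(1/m). \tag{14}$$

*Step 2: knowing $\mathcal O$ confines $\boldsymbol\beta^*$ to a small volume.* By (A2), $P(|\mathbf x_1'\mathbf v|\le t)\le2Kt$, so $E|\mathbf x_1'\mathbf v|^{-1/2}\le C$ for all unit $\mathbf v$. Let $\mathbf V$ be the orthogonal projection onto a $k$-dimensional subspace. Average over unit vectors $\mathbf v$ in that subspace. The mean of $(\mathbf x_1'\mathbf v)^2$ is $\|\mathbf V\mathbf x_1\|^2/k$, so Jensen's inequality gives $E\|\mathbf V\mathbf x_1\|^{-1/2}\le Ck^{-1/4}$.

An absolute determinant is the product of the distances of its rows from the spans of the preceding rows. Hence $E|\det\mathbf X_B|^{-1/2}\le C^p(p!)^{-1/4}$ for each fixed $p$-set $B$. By Markov's inequality, with probability at least $1-e^{-m}$,

$$|\det\mathbf X_B|\ge C^{-m}p^{p/2}. \tag{15}$$

Fix $t_0\ge1$ with $\bar F(t_0)\le\delta/2$. With $P$-probability $1-o(1)$, at least $p$ normal observations have $|\varepsilon_i|\le t_0$. The first $p$ of them are chosen independently of $\mathbf X$. So the event

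$$\mathcal A=\Big\{\text{some }p\text{-set }B\subset\mathcal I\text{ satisfies (15) and }\max_{i\in B}|y_i-\mathbf x_i'\boldsymbol\beta^*|\le t_0\Big\}$$

has $P$-probability $1-o(1)$.

Given the data and $\mathcal O$, the values of $\boldsymbol\beta^*$ allowed by $\mathcal A$ have volume at most $2^m(2t_0)^pC^mp^{-p/2}$. The ball of radius $R$ has volume at least $(2R/\sqrt p)^p$. Under $Q$, the data, $\mathcal O$ and $\boldsymbol\beta^*$ are independent. Therefore

$$Q\big(\{\widehat{\mathcal O}=\mathcal O\}\cap\mathcal A\big)\le\binom nm^{-1}C^mR^{-p}\le C^m(m/n)^mR^{-p}.$$

Combining this with (14), we get

$$P(\widehat{\mathcal O}=\mathcal O)\le o(1)+C^m\tau^{m-p}(m/n)^{m-p/2}=o(1)+C^m(\tau/T_n)^{m-p}.$$

If $\tau\le cT_n$ with $c$ small enough, the last term is at most $(Cc^\delta)^m\to0$. □

*Proof of Corollary 1.* Put $\Lambda(s)=-\log\bar F(e^s)$. For almost every $s$, with $t=e^s$,

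$$\frac1{\Lambda'(s)}=\int_1^\infty\frac{f(\sigma t)}{f(t)}\,d\sigma.$$

By (A4) the right side is nonincreasing in $t$. Hence $\Lambda'\ge h_0>0$ almost everywhere on $[0,\infty)$.

The variables $\Lambda(\log|\varepsilon_i|)$ are i.i.d. standard exponential. So $\Lambda(\log M)=\log m+O_P(1)$, while $\Lambda(\log u_m)=\log m$. It follows that

$$\log(M/u_m)=O_P(1). \tag{16}$$

In particular, $WM\to0$ in probability if and only if $Wu_m\to0$. Part (ii) now follows from Theorem 3, applied along subsequences.

In parts (i) and (iii), $\kappa W\to0$ and $\kappa W\le\kappa n/\tau\le c_0m/\Gamma$, so (6) holds. In (i) we have $\lambda W\to0$, $\lambda/u_m\to\infty$ and $\zeta=O(u_m)$, so the bound (8) tends to zero. In (iii) we have $\zeta W\to0$, and (9) applies. □

*Proof of Corollary 2.* Put $\lambda_0=A_n\kappa\sqrt{\log n}$ and $\lambda_1=M+\lambda_0$. By (7), $\max_i|\widehat r_i-e_i|\le\lambda_0/2$ with probability $1-o(1)$. By (16),

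$$P\Big(\min_{\mathcal O}|e_i|\le2A_n\lambda_1\ \Big|\ M\Big)\le4LA_n\lambda_1W=o_P(1).$$

So with probability $1-o(1)$, we also have $\widehat{\mathcal O}(\lambda_1)=\widehat{\mathcal O}(A_n\lambda_1)=\mathcal O$. Then $\widehat\lambda\le\lambda_1$ and $\widehat{\mathcal O}(\widehat\lambda)\supset\mathcal O$.

Suppose that, on this event, a normal observation is flagged. By (5), $M>A_n\widehat\lambda/2$, and no $|\varepsilon_i|$ with $i\in\mathcal I$ lies in $(2\widehat\lambda,A_n\widehat\lambda/2]$. The $m$ exponential variables $\Lambda(\log|\varepsilon_i|)$ must then have a spacing of length at least $h_0\log(A_n/4)$, where the first spacing is measured from zero.

These spacings are exponential with rates $m,m-1,\dots,1$ [9]. The probability of such a spacing is thus at most $\sum_{k\ge1}(A_n/4)^{-h_0k}$, which tends to zero. □

For background on the concentration bounds used above, see [4]. The related problem of testing whether any variance outliers are present is studied in [1].
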